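# Matrix Splitting for the Nonsymmetric Monotone Linear Complementarity Problem: Convergence under a Sharp Angle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Tseng proved that the matrix splitting algorithm converges for a solvable linear complementarity problem when the matrix is symmetric positive semi-definite and the splitting is regular. We remove the assumptions of symmetry and solvability. We introduce α-regular splittings, 0 ≤ α ≤ 1, of a positive semi-definite matrix; those with α = 1 are exactly the regular splittings of symmetric matrices. For every α-regular splitting and every nonempty polyhedral feasible set, the iterates satisfy $x^r=w+rv+O(\rho^r)$ with $\rho<1$. If the problem is solvable, then $v=0$ and $w$ is a solution. Otherwise $v$ certifies that there is no solution. A splitting is α-regular if the numerical ranges of the matrix and of an explicit companion matrix, assumed positive definite, lie in sectors of half-angles $(1-\alpha)\pi/2$ and $\alpha\pi/2$. Convergence can fail for any two half-angles with a larger sum. In particular, the point SOR method converges geometrically, for an explicit range of relaxation parameters, on every solvable problem whose matrix is positive semi-definite-plus with positive diagonal.

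KEY WORDS: Linear complementarity, affine variational inequality, nonsymmetric matrix splitting, numerical range, fractional difference, SOR.

## 1. Introduction

Let $M$ be a real $n\times n$ matrix, let $q\in\Re^n$, and let $X=\{x\mid Ax\le b\}$ be a nonempty polyhedron in $\Re^n$. We study the problem

$$\text{find } x\in X \text{ such that } \langle Mx+q,\,y-x\rangle\ge0\quad\forall\,y\in X. \tag{P}$$

When $X$ is the non-negative orthant, this is the linear complementarity problem. We write $X^*$ for the solution set, which may be empty or unbounded. Our only standing assumption is the following.

**Assumption A.** $M$ is positive semi-definite, i.e., $\langle x,Mx\rangle\ge0$ for all $x\in\Re^n$.

Throughout, positive (semi-)definite matrices need not be symmetric. Given a splitting $M=B+C$, we consider the following method.

**Matrix Splitting Algorithm.** Start from any $x^0\in X$. For $r=1,2,\ldots$, find $x^r\in X$ such that

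$$\langle Bx^r+Cx^{r-1}+q,\;y-x^r\rangle\ge0\quad\forall\,y\in X. \tag{1.1}$$

The splitting is *regular* if $B-C$ is positive definite. Luo and Tseng [LuT91, Theorem 1] showed that the iterates converge to a solution when $M$ is symmetric, the splitting is regular, $X$ is a box and $X^*\neq\emptyset$. They later obtained a geometric rate for every polyhedron and every symmetric $M$, even an indefinite one, provided that the associated quadratic cost is bounded below on $X$ [LuT92]. Both proofs rest on the descent of that cost.

For nonsymmetric $M$ there is no such cost, and the known results are more restrictive (see [KSD26] for a recent survey). Ahn [Ahn81] used a contraction condition of diagonal dominance type. Tseng [Tse90], [Tse95] treated every positive semi-definite $M$, using splittings with $C$ symmetric. The projection method, for which $B$ is symmetric, converges for small stepsizes when $M$ is *positive semi-definite-plus*, meaning that in addition $\langle x,Mx\rangle=0$ implies $Mx=0$ [Tse90], [MaW95]. In the SOR method, however, neither $B$ nor $C$ is symmetric in general. Other results on related methods add correction or extrapolation steps [EcF98], [SoD23], or require diminishing stepsizes or a form of strong monotonicity [CWY17].

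We treat the unmodified iteration (1.1) and allow $M$ to be singular and all of $M$, $B$, $C$ to be nonsymmetric.

**Definition.** Let $0\le\alpha\le1$. The splitting $(B,C)$ is *α-regular* if

$$\operatorname{Re}\big[(1-\bar z)^\alpha\,\xi^H(B+zC)\xi\big]>0\qquad\text{for all } |z|=1,\ z\ne1,\ \ 0\ne\xi\in\mathbb C^n. \tag{1.2}$$

Here $H$ denotes the conjugate transpose, and the power is the principal one. The 1-regular splittings turn out to be exactly the regular splittings of symmetric matrices. Under Assumption A we prove the following.

* If the splitting is α-regular for some α, then $x^r-rv$ converges geometrically for some vector $v$. If (P) is solvable, then $v=0$ and the limit is a solution. Otherwise $v$ certifies that there is no solution (Theorem 1).
* Let $S$ be the symmetric part of $M$, and suppose that $\alpha S-2C$ is positive definite. The splitting is α-regular if the numerical ranges of $M$ and $\alpha S-2C$ lie within angles $(1-\alpha)\pi/2$ and $\alpha\pi/2$ of the positive real axis. The sum $\pi/2$ of these angles cannot be increased (Theorem 2).

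Thus the main theorem of [LuT91] is one endpoint of a family of convergence theorems, and the case of symmetric $C$ belongs to the other endpoint. We do not treat the indefinite matrices allowed in [LuT92].

Some ingredients are borrowed. Testing (1.1) against a weighted average of past iterates is the multiplier method of O'Shea [OSh67] and Zames and Falb [ZaF68], applied to optimization algorithms in [LRP16]. Its standard form (see [KhS22]) needs a positive margin on the whole unit circle, which at $z=1$ would force $M$ to be positive definite. Our main task is to do without that margin, and the tool is a new estimate for polyhedra (Lemma 5). Deducing a rate from a local error bound follows [LuT92]. Motion along a half-line is familiar for nonexpansive piecewise linear maps [Koh80], but we assume no nonexpansiveness.

Section 2 collects properties of α-regular splittings and of solution sets. Section 3 proves the convergence theorem, Section 4 establishes the angle condition and its sharpness, and Section 5 treats particular methods.

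We write $S=(M+M^T)/2$ and $K=(M-M^T)/2$. Norms are Euclidean or the induced matrix norms. The $i$-th row of $A$ is $A_i$, and $A_J$ consists of the rows indexed by $J$. For a sequence $u$, we put $\Delta u^r=u^r-u^{r-1}$. We often use the following consequence of Assumption A:

$$\langle x,Mx\rangle=0\quad\Longrightarrow\quad Sx=0,\quad M^Tx=-Mx,\quad \langle x,Cx\rangle=-\langle x,Bx\rangle. \tag{1.3}$$

## 2. Properties of α-Regular Splittings and Solution Sets

In this section and the next, $(B,C)$ is a fixed α-regular splitting. Put

$$G(z)=B+zC=M-(1-z)C,\qquad \psi(z)=(1-z)^\alpha=1-\sum_{j\ge1}h_jz^j,$$

with $\psi\equiv1$ if $\alpha=0$. The binomial series gives $h_j\ge0$ and $\sum_jh_j\le1$. In particular, $\operatorname{Re}\psi\ge0$ on the unit circle.

**Lemma 1.** The following hold.

(a) $B-C$ is positive definite, and $\langle x,Bx\rangle\ge\beta\|x\|^2$ for some $\beta>0$ and all $x$. Hence (1.1) determines $x^r$ uniquely.

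(b) There are $\gamma>0$ and an integer $k\ge1$ such that

$$\operatorname{Re}\big[\overline{\psi(z)}\,\xi^HG(z)\xi\big]\ge\gamma|1-z|^{2k}\|\xi\|^2\qquad\forall\,|z|=1,\ \xi\in\mathbb C^n.$$

(c) If $\alpha>0$, then $\langle x,Mx\rangle=0$ implies $Mx=M^Tx=0$.

**Proof.** Taking $z=-1$ in (1.2) shows that $B-C$ is positive definite, and hence so is $2B=M+(B-C)$. A strongly monotone affine variational inequality has exactly one solution. This proves (a).

For $z=e^{-i\theta}$ with $0<\theta\le\pi$, we have

$$1-z=2\sin(\theta/2)\,e^{i(\pi-\theta)/2}. \tag{2.1}$$

Let $Q(\theta)$ be the Hermitian part of $e^{-i\alpha(\pi-\theta)/2}G(e^{-i\theta})$. It is real analytic in $\theta\in\Re$ and positive definite on $(0,\pi]$. Its determinant therefore vanishes to at most finite order at $0$. Its least eigenvalue is at least $\det Q(\theta)/\|Q(\theta)\|^{n-1}$, and so is bounded below on $(0,\pi]$ by a positive multiple of a power of $\theta$. This gives (b) on one half of the circle. Conjugation gives the other half, and continuity gives $z=1$.

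Finally, $Q(0)=\cos(\alpha\pi/2)S-i\sin(\alpha\pi/2)K$ is Hermitian positive semi-definite. If $x$ is real and $\langle x,Mx\rangle=0$, then $x^HQ(0)x=0$, so $Q(0)x=0$. For $\alpha>0$, the imaginary part gives $Kx=0$. Together with (1.3), this proves (c). **Q.E.D.**

**Remark 1.** If $\alpha=1$, then $Q(0)=-iK$ is positive semi-definite with trace zero, so $M$ is symmetric. Conversely, let $M$ be symmetric. Since $2G(z)=(1+z)M+(1-z)(B-C)$ and $(1-\bar z)(1+z)$ is purely imaginary, the left side of (1.2) with $\alpha=1$ equals $\frac12|1-z|^2\operatorname{Re}\xi^H(B-C)\xi$. Thus 1-regularity means precisely that $M$ is symmetric and the splitting is regular.

We next turn Lemma 1 (b) into an inequality for finite sums. For a sequence $u$ with $u^r=0$ for $r\le0$, define its fractional difference by

$$(\Psi u)^r=u^r-\sum_{j\ge1}h_ju^{r-j}.$$

**Lemma 2.** For every such sequence in $\Re^n$ and every $T\ge1$,

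$$\sum_{r=1}^T\langle Bu^r+Cu^{r-1},(\Psi u)^r\rangle\ \ge\ \frac\gamma2\sum_{r=1}^T\|\Delta^ku^r\|^2.$$

**Proof.** Fix $\lambda>0$. For $\eta>0$, $|z|=1$ and $\|\xi\|=1$, Lemma 1 (b), Assumption A and $\operatorname{Re}\psi\ge0$ give

$$\operatorname{Re}\big[(\overline{\psi(z)}+\eta)\,\xi^H(G(z)+\lambda I)\xi\big]\ge\gamma|1-z|^{2k}+\eta\big(\lambda-\|C\|\,|1-z|\big).$$

The last term is non-negative in a neighborhood of $z=1$ that does not depend on $\eta$. Hence, for all small $\eta$, the right side is at least $\frac\gamma2|1-z|^{2k}$ on the whole circle.

Since $\sum_jh_j<1+\eta$, the operator $\Psi+\eta I$ is invertible, by a Neumann series, on the square summable sequences that vanish for $r\le0$. Let $\tilde u$ be the square summable sequence for which $(\Psi+\eta I)\tilde u$ agrees with $(\Psi+\eta I)u$ for $r\le T$ and vanishes for $r>T$. By induction on $r$, we have $\tilde u^r=u^r$ for $r\le T$. Parseval's identity, applied to $\sum_r\tilde u^rz^r$, now yields

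$$\sum_{r=1}^T\big\langle (B+\lambda I)u^r+Cu^{r-1},\,(\Psi u)^r+\eta u^r\big\rangle\ge\frac\gamma2\sum_{r=1}^\infty\|\Delta^k\tilde u^r\|^2\ge\frac\gamma2\sum_{r=1}^T\|\Delta^ku^r\|^2.$$

Let $\eta\to0$ and then $\lambda\to0$ in the finite sum on the left. **Q.E.D.**

Let $X^*(p)$ be the solution set of (P) with $q$ replaced by $p$, and let $\phi(x)$ be the distance from $x$ to $X^*$. The graph of $p\mapsto X^*(p)$ is a finite union of polyhedra. This gives the first assertion below, and the second is Robinson's upper Lipschitz theorem for such maps [Rob81].

**Fact 1.** The set $\{p\mid X^*(p)\ne\emptyset\}$ is closed. If $X^*\neq\emptyset$, there are $\tau,\delta>0$ such that $\phi(x)\le\tau\|p-q\|$ whenever $x\in X^*(p)$ and $\|p-q\|\le\delta$.

The next lemma supplies a substitute for a solution when (P) has none.

**Lemma 3.** If $\alpha>0$, there is a vector $\bar v$ such that

$$A\bar v\le0,\qquad M\bar v=0,\qquad\langle q+B\bar v,\bar v\rangle=0,\qquad X^*(q+B\bar v)\ne\emptyset. \tag{2.2}$$

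**Proof.** Let $\bar v$ solve the strongly monotone variational inequality for $p\mapsto Bp+q$ on the cone $R=\{p\mid Ap\le0,\ Mp=0\}$. Put $\bar q=q+B\bar v$. Then $\langle\bar q,\bar v\rangle=0$, and $\langle\bar q,p\rangle\ge0$ for all $p\in R$.

Fix $\bar x\in X$. For $\varepsilon>0$, let $x_\varepsilon$ solve the variational inequality for $x\mapsto Mx+\bar q+\varepsilon(x-\bar x)$ on $X$. With $p_\varepsilon=\varepsilon(x_\varepsilon-\bar x)$, we have $x_\varepsilon\in X^*(\bar q+p_\varepsilon)$. Testing against $\bar x$ gives

$$\|p_\varepsilon\|^2+\varepsilon^{-1}\langle p_\varepsilon,Mp_\varepsilon\rangle+\langle M\bar x+\bar q,p_\varepsilon\rangle\le0.$$

So $p_\varepsilon$ is bounded, and any limit point $p$ as $\varepsilon\to0$ satisfies $\langle p,Mp\rangle=0$. Also $Ap\le0$, because $Ap_\varepsilon\le\varepsilon(b-A\bar x)$. By Lemma 1 (c), $p\in R$ and $M^Tp=0$. The displayed inequality then gives $\|p\|^2+\langle\bar q,p\rangle\le0$, so $p=0$. By Fact 1, $X^*(\bar q)\neq\emptyset$. **Q.E.D.**

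## 3. A General Convergence Theorem

Let $\{x^r\}$ be generated by (1.1). For $r\ge1$, put

$$d^r=x^r-x^{r-1},\qquad g^r=Bx^r+Cx^{r-1}+q=Mx^r+q-Cd^r.$$

Thus $x^r\in X^*(q-Cd^r)$. Moreover, $-g^r$ is a non-negative combination of the normals $A_i^T$ of the constraints active at $x^r$. Testing (1.1) at steps $r$ and $r+1$ against each other's solutions and adding, we get

$$\langle Bd^{r+1}+Cd^r,d^{r+1}\rangle\le0,\qquad\text{and hence}\qquad \|d^{r+1}\|\le\beta^{-1}\|C\|\,\|d^r\|. \tag{3.1}$$

The argument has three stages. First, α-regularity shows that a high order difference of the steps $d^r$ tends to zero. This alone would still allow a slow spiral. Second, we show that on a polyhedron a slowly varying step must be close to one of finitely many vectors, so the steps converge. Third, we combine these estimates with Fact 1 to obtain a geometric rate.

**Lemma 4.** (a) $\Delta^kd^r\to0$.

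(b) If $X^*\ne\emptyset$, there is a constant $c_0$ such that

$$\sum_{r\ge t+k+2}\|\Delta^kd^r\|^2\le c_0\,\phi(x^t)^2\qquad\forall\,t\ge0.$$

**Proof.** Suppose that $\bar v$ satisfies (2.2). Take $x^*\in X^*(q+B\bar v)$ and put $g^*=Mx^*+q+B\bar v$. Define $u^r=x^r-x^*-r\bar v$ for $r\ge1$, and $u^r=0$ for $r\le0$. By (1.3) and (2.2), $\langle g^*,\bar v\rangle=0$. Hence $\langle g^*,u^r\rangle=\langle g^*,x^r-x^*\rangle\ge0$ for $r\ge1$, and

$$\sum_{r=1}^T\langle g^*,(\Psi u)^r\rangle=\sum_{r=1}^T\Big(1-\sum_{j\le T-r}h_j\Big)\langle g^*,u^r\rangle\ge0. \tag{3.2}$$

Since $A\bar v\le0$, the point

$$x^r-(\Psi u)^r=\sum_{j<r}h_j\,(x^{r-j}+j\bar v)+\Big(1-\sum_{j<r}h_j\Big)(x^*+r\bar v)$$

is a convex combination of points of $X$. Using it as $y$ in (1.1) gives $\langle g^r,(\Psi u)^r\rangle\le0$. Also, since $M\bar v=0$,

$$g^r=Bu^r+Cu^{r-1}+g^*+e^r,$$

where $e^1=C(x^0-x^*)$ and $e^r=0$ for $r\ge2$. As $(\Psi u)^1=u^1$, the case $r=1$ gives $\beta\|u^1\|\le\|e^1\|$. Summing over $r\le T$, using (3.2) and Lemma 2, and letting $T\to\infty$, we obtain

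$$\frac\gamma2\sum_{r\ge1}\|\Delta^ku^r\|^2\le-\langle e^1,u^1\rangle\le\frac{\|C\|^2}{\beta}\|x^0-x^*\|^2. \tag{3.3}$$

For $r\ge k+2$, we have $\Delta^kd^r=\Delta^ku^r-\Delta^ku^{r-1}$.

If $X^*\ne\emptyset$, take $\bar v=0$, restart the sequence at $x^t$, and let $x^*$ be the solution nearest to $x^t$. Then (3.3) gives (b).

If $\alpha>0$, Lemma 3 and (3.3) give (a). If $\alpha=0$, then $\Psi$ is the identity, and we apply Lemma 2 instead to $u^r=d^{r+1}$, $r\ge1$. By (3.1), the left side in that lemma is at most $-\langle Cd^1,d^2\rangle$ for every $T$. So (a) holds in this case too. **Q.E.D.**

The following estimate compensates for the absence of a margin at $z=1$ in (1.2).

**Lemma 5 (Finitely Many Velocities).** There are a finite set $\mathcal V\subset\{v\mid\langle v,Mv\rangle=0\}$ and a constant $c_1>0$ such that

$$\operatorname{dist}(d^r,\mathcal V)\le c_1\big(\|\Delta d^r\|+\|\Delta d^{r+1}\|\big)\qquad\forall\,r\ge2.$$

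**Proof.** Fix $r\ge2$ and put $\eta=\|\Delta d^r\|+\|\Delta d^{r+1}\|$. Let $J$ index the constraints active at $x^{r-1}$ or at $x^r$. There are finitely many possible sets $J$, so the constants in the $O(\eta)$ terms below can be taken independent of $r$.

If constraint $i$ is active at $x^{r-1}$, then $A_id^{r-1}\ge0\ge A_id^r$. If it is active at $x^r$, then $A_id^r\ge0\ge A_id^{r+1}$. In both cases $|A_id^r|\le\|A_i\|\eta$. Therefore

$$A_Jd^r=O(\eta),\qquad A_Jx^r=b_J+O(\eta). \tag{3.4}$$

Let $V$ be the null space of $A_J$, with $V=\Re^n$ if $J$ is empty, and let $\Pi_V$ be the orthogonal projection onto $V$. Both $g^{r-1}$ and $g^r$ are orthogonal to $V$. Since $g^r-g^{r-1}=Md^r-C\Delta d^r$, we get $\Pi_VMd^r=O(\eta)$.

The linear map $d\mapsto(A_Jd,\Pi_VMd)$ has null space

$$W=\{w\in V\mid Mw\perp V\},$$

and it is injective on $W^\perp$. It follows that

$$d^r=\Pi_Wd^r+O(\eta). \tag{3.5}$$

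Every $w\in W$ satisfies $\langle w,Mw\rangle=0$, so $M^Tw=-Mw\perp V$ by (1.3). Thus $\Pi_WM$ vanishes on $V$, and we can write $\Pi_WM=Y_JA_J$ for a matrix $Y_J$ depending only on $J$. If $J$ is empty, the products involving $Y_J$ are read as zero. From $\Pi_Wg^r=0$, (3.4) and (3.5), we obtain

$$\Pi_WC\,\Pi_Wd^r=Y_Jb_J+\Pi_Wq+O(\eta).$$

Replacing $Y_J$ by $\Pi_WY_J$, we may assume that $Y_Jb_J\in W$. By (1.3), $\langle w,Cw\rangle\le-\beta\|w\|^2$ on $W$, so $\Pi_WC$ is invertible as a map of $W$. Let $v_J\in W$ solve $\Pi_WCv_J=Y_Jb_J+\Pi_Wq$. Then $d^r=v_J+O(\eta)$. Take $\mathcal V$ to be the set of all the $v_J$. **Q.E.D.**

Lemma 4 controls $\Delta^kd^r$, whereas Lemma 5 involves $\Delta d^r$. A discrete interpolation formula of Landau–Kolmogorov type connects the two.

**Lemma 6.** For each $\varepsilon>0$, there are an integer $m$ and real numbers $a_j,a_j'$ with $\sum_j|a_j|\le\varepsilon$ such that

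$$\Delta d^r=\sum_{j=0}^ma_jd^{r-j}+\sum_{j=0}^ma_j'\,\Delta^kd^{r-j}\qquad\forall\,r>m+k. \tag{3.6}$$

**Proof.** For a positive integer $p$, solve the Vandermonde system

$$\sum_{j=0}^{k-1}\nu_j=0,\qquad\sum_{j=0}^{k-1}\nu_j\,j^l=-p^{-l}\quad(1\le l<k).$$

Then $\sum_j|\nu_j|=O(1/p)$, which is at most $\varepsilon$ for large $p$. Substituting $z=e^s$ and differentiating at $s=0$ shows that the polynomial $1-z-\sum_j\nu_jz^{jp}$ is divisible by $(1-z)^k$. Replace $z$ by the backward shift. **Q.E.D.**

**Lemma 7.** The steps $d^r$ converge to some $v\in\mathcal V$.

**Proof.** Put $D_r=\max_{s\le r}\|d^s\|$. By (3.1), $D_{r+1}\le(1+\|C\|/\beta)D_r$. Lemmas 4 (a), 5 and 6 then give, for each $\varepsilon>0$, a constant $c_\varepsilon$ such that

$$\|d^r\|\le c_\varepsilon+c_1\varepsilon\,(2+\|C\|/\beta)\,D_r\qquad\forall\,r\ge1.$$

Choose $\varepsilon$ so that the coefficient of $D_r$ is $1/2$. Then $D_r\le2c_\varepsilon$, so the steps are bounded.

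Now (3.6) gives $\limsup_r\|\Delta d^r\|\le\varepsilon\sup_r\|d^r\|$ for every $\varepsilon>0$. Thus $\Delta d^r\to0$, and by Lemma 5, $\operatorname{dist}(d^r,\mathcal V)\to0$. Since $\mathcal V$ is finite, these two facts imply that the point of $\mathcal V$ nearest to $d^r$ is eventually constant. **Q.E.D.**

We first settle the case $v=0$.

**Proposition 1.** If $d^r\to0$, then $X^*\ne\emptyset$ and $\{x^r\}$ converges geometrically to a point of $X^*$.

**Proof.** Since $x^t\in X^*(q-Cd^t)$, Fact 1 shows that $X^*\neq\emptyset$ and that

$$\phi(x^t)\le\tau\|C\|\,\|d^t\|\quad\text{for all large }t. \tag{3.7}$$

By Lemma 7, $0\in\mathcal V$, and it is the point of $\mathcal V$ nearest to $d^r$ for all large $r$. For such $r$, Lemma 5 reads $\|d^r\|\le c_1(\|\Delta d^r\|+\|\Delta d^{r+1}\|)$.

Write $\|d\|_{[s,T]}=(\sum_{r=s}^T\|d^r\|^2)^{1/2}$. Apply Lemma 6 with $\varepsilon=1/(4c_1)$, and put $\ell=m+k+2$. For large $t$ and $T\ge t+\ell$, the triangle inequality and Lemma 4 (b) give

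$$\|d\|_{[t+\ell,T]}\le2c_1\|\Delta d\|_{[t+\ell,T+1]}\le\tfrac12\|d\|_{[t,T+1]}+c_2\,\phi(x^t),$$

with $c_2$ independent of $t$ and $T$. Split $[t,T+1]$ into $[t,t+\ell-1]$, $[t+\ell,T]$ and $\{T+1\}$, and move the middle part to the left. By (3.7), there is a constant $c_3$ such that

$$\|d\|_{[t+\ell,T]}\le c_3\|d\|_{[t,t+\ell-1]}+\|d^{T+1}\|.$$

Let $T\to\infty$. We find that $E_t=\sum_{r\ge t}\|d^r\|^2$ is finite and that $E_{t+\ell}\le c_3^2(E_t-E_{t+\ell})$. Thus

$$E_{t+\ell}\le\frac{c_3^2}{1+c_3^2}\,E_t\quad\text{for all large }t.$$

So $d^r\to0$ geometrically, and $\{x^r\}$ converges geometrically. By (3.7), its limit lies in $X^*$. **Q.E.D.**

The general case reduces to Proposition 1 once we subtract the drift and change the polyhedron.

**Theorem 1.** Let $M$ be positive semi-definite, and let $(B,C)$ be an α-regular splitting of $M$ for some $\alpha\in[0,1]$. For every $q$, every nonempty polyhedron $X$ and every $x^0\in X$, the algorithm (1.1) is well defined, and there are $v,w\in\Re^n$, $c>0$ and $\rho\in(0,1)$ such that

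$$\|x^r-w-rv\|\le c\rho^r\qquad\forall\,r\ge0.$$

(a) If (P) has a solution, then $v=0$ and $w\in X^*$.

(b) If (P) has no solution, then $v\ne0$, and $v$ certifies this through

$$Av\le0,\qquad\langle Mx+q,v\rangle\le-\langle v,Bv\rangle\quad\forall\,x\in X. \tag{3.8}$$

**Proof.** The iterates are well defined by Lemma 1 (a). Let $v$ be given by Lemma 7. Then $\langle v,Mv\rangle=0$, $x^r/r\to v$ and $g^r/r\to Mv$. In particular, $Av\le0$.

Let $J(r)$ index the constraints active at $x^r$. Choose $t\ge1$ so large that each set $J(r)$ with $r\ge t$ occurs infinitely often. Fix $r\geq t$ and pass to the limit along the occurrences of $J(r)$. We find that $A_{J(r)}v=0$ and that $-Mv$ lies in the closed cone generated by the $A_i^T$, $i\in J(r)$. Hence $x^r$ minimizes $\langle Mv,\cdot\rangle$ over $X$. Call the minimum value $\mu$, and define

$$J_0=\{i\mid A_iv=0\},\qquad X'=\{y\mid A_{J_0}y\le b_{J_0},\ \langle Mv,y\rangle=\mu\}.$$

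Put $y^r=x^r-rv$ and $q'=q-Cv$. For $r\ge t$, we have $y^r\in X'$ and

$$By^r+Cy^{r-1}+q'=g^r-rMv.$$

Any $y\in X'$ satisfies $\langle Mv,y-y^r\rangle=0$. It also satisfies $A_{J(r)}(y-y^r)\le0$, because $J(r)\subseteq J_0$. Therefore $\langle g^r-rMv,y-y^r\rangle\ge0$.

So $\{y^r\}_{r\ge t}$ is generated by the same splitting for the data $(X',q')$. Its steps $d^r-v$ tend to zero. By Proposition 1, it converges geometrically to some $w$, which proves the estimate.

Next, let $x\in X$ and $r\ge t$. By (1.3), $\langle Mx,v\rangle=-\langle Mv,x\rangle\le-\mu=\langle Mx^r,v\rangle$. Also $\langle g^r,v\rangle=0$, because $A_{J(r)}v=0$. Hence

$$\langle Mx+q,v\rangle\le\langle Mx^r+q,v\rangle=\langle Cd^r,v\rangle\longrightarrow-\langle v,Bv\rangle.$$

This proves (3.8). If $v\ne0$, then every $x\in X$ violates (P) at $y=x+v$, so $X^*$ is empty. If $v=0$, then $w\in X^*$ by Proposition 1. These two statements give (a) and (b). **Q.E.D.**

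## 4. A Sharp Angle Condition

We now give a sufficient condition for (1.2) that does not involve $z$. For a positive semi-definite matrix $N$, define its *angle* by

$$\vartheta(N)=\sup\{\,|\arg\xi^HN\xi|\ :\ \xi\in\mathbb C^n\}\in[0,\pi/2],$$

with $\arg0=0$. The angle is zero exactly when $N$ is symmetric. It is less than $\pi/2$ exactly when the skew part of $N$ vanishes on the null space of the symmetric part, that is, when $N$ is positive semi-definite-plus.

**Theorem 2.** Let $M$ be positive semi-definite, let $0\le\alpha\le1$, and put $N=\alpha S-2C$.

(a) Suppose that $N$ is positive definite and

$$\vartheta(M)\le(1-\alpha)\frac\pi2,\qquad\vartheta(N)\le\alpha\frac\pi2. \tag{4.1}$$

Then $(B,C)$ is α-regular, so the conclusions of Theorem 1 hold.

(b) Let $\theta_1\in(0,\pi/2]$ and $\theta_2\in(0,\pi/2)$ satisfy $\theta_1+\theta_2>\pi/2$. Then there are a solvable linear complementarity problem in $\Re^2$ and a regular splitting, with $N$ positive definite, $\vartheta(M)=\theta_1$ and $\vartheta(N)=\theta_2$, for which some sequence of iterates is bounded and does not converge.

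For $\alpha=1$, the hypothesis of (a) says exactly that $M$ is symmetric and $N=B-C$ is positive definite. The term $\alpha S$ corresponds to the shift by $\alpha/2$ in the fractional Crank–Nicolson scheme [JLZ18].

**Proof.** (a) By conjugation, it suffices to consider $z=e^{-2i\sigma}$ with $0<\sigma\le\pi/2$. Put $\chi=\pi/2-\sigma$. By (2.1), $1-z=2e^{i\chi}\sin\sigma$. We have

$$G(z)=M-\alpha\frac{1-z}2S+\frac{1-z}2N.$$

Fix $\xi\ne0$, and write $\xi^HM\xi=\mu+i\kappa$, where $\mu=\xi^HS\xi\ge0$. The left side of (1.2), divided by $|1-z|^\alpha$, equals

$$\Big[\mu\cos\alpha\chi+\kappa\sin\alpha\chi-\alpha\mu\sin\sigma\cos\big((1-\alpha)\chi\big)\Big]+\sin\sigma\,\operatorname{Re}\big[e^{i(1-\alpha)\chi}\xi^HN\xi\big].$$

The last term is positive. For $\alpha=1$, this is the positive definiteness of $N$. For $\alpha<1$, it follows from $\xi^HN\xi\ne0$ and $(1-\alpha)\chi+\vartheta(N)<\pi/2$.

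It remains to show that the first bracket is non-negative. For $\alpha=0$, it equals $\mu$. For $\alpha>0$, (4.1) gives $|\kappa|\le\mu\cot(\alpha\pi/2)$, so

$$\mu\cos\alpha\chi+\kappa\sin\alpha\chi\ \ge\ \mu\,\frac{\sin\alpha\sigma}{\sin(\alpha\pi/2)}\ \ge\ \mu\sin\alpha\sigma\ \ge\ \alpha\mu\sin\sigma.$$

The last step uses the concavity of the sine. This proves (a).

(b) Identify $\Re^2$ with $\mathbb C$, and identify a complex number $\zeta$ with the real matrix of multiplication by $\zeta$. This matrix has symmetric part $(\operatorname{Re}\zeta)I$, and its numerical range is the segment from $\zeta$ to $\bar\zeta$. Put

$$s=\frac{-\cos(\theta_1+\theta_2)}{1-\alpha\cos^2\theta_1}>0,\qquad M=se^{i\theta_1},\qquad C=\frac{\alpha s\cos\theta_1-e^{-i\theta_2}}2,\qquad B=M-C.$$

Then $N=e^{-i\theta_2}$, so the angles are as required. The number $B-C=s(e^{i\theta_1}-\alpha\cos\theta_1)+e^{-i\theta_2}$ has positive real part, so the splitting is regular. Moreover,

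$$|B|^2-|C|^2=\operatorname{Re}\big[M\,\overline{(B-C)}\big]=s^2(1-\alpha\cos^2\theta_1)+s\cos(\theta_1+\theta_2)=0.$$

Thus $-C/B$ is a rotation, and it is not the identity because $M\ne0$.

Let $X$ be the non-negative orthant, $x^*=(2,2)^T$, $q=-Mx^*$ and $\|x^0-x^*\|=1$. The points $x^r=x^*+(-C/B)^r(x^0-x^*)$ lie in $X$ and satisfy $Bx^r+Cx^{r-1}+q=0$. They are therefore the iterates, and they do not converge. **Q.E.D.**

**Remark 2.** Fractional values of α cover splittings that neither endpoint covers. Suppose that $M$ is nonsymmetric and that the bilinear form of $B$ is nonsymmetric on the null space of $M$. Remark 1 excludes $\alpha=1$. There is also a complex $\xi$ with $M\xi=0$ and $\xi^HB\xi$ not real. Then $\operatorname{Re}\xi^HG(z)\xi=\operatorname{Re}[(1-z)\xi^HB\xi]$ is negative for some $z$ near $1$, which excludes $\alpha=0$.

## 5. Application to Known Methods

In the examples below, we say that a method *converges* if the conclusions of Theorem 1 hold for it. In particular, its iterates then tend geometrically to a solution whenever one exists.

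**Example 1 (point SOR method).** Let $X$ be a box, and let $M$ be positive semi-definite-plus with positive diagonal. After a diagonal change of variables, which preserves $\vartheta=\vartheta(M)<\pi/2$, we may write $M=L+I+U$ with $L$ strictly lower and $U$ strictly upper triangular. The method is

$$x_i^{r}=\Big[x_i^{r-1}-\omega\Big(\sum_{j<i}M_{ij}x_j^{r}+\sum_{j\ge i}M_{ij}x_j^{r-1}+q_i\Big)\Big]_i^+,\qquad i=1,\ldots,n,$$

where $\omega>0$ and $[\cdot]_i^+$ is the projection onto the $i$-th interval of the box. This is (1.1) with $B=\omega^{-1}I+L$.

Take $\alpha=1-2\vartheta/\pi$, and let $F$ be the symmetric part of $L-U$. Then

$$N=\Big(\frac2\omega-1\Big)I+F-\frac{2\vartheta}\pi S-(U-U^T).$$

The hypothesis of Theorem 2 (a) holds if $\operatorname{Re}\xi^HN\xi>|\operatorname{Im}\xi^HN\xi|\tan\vartheta$ for all $\xi\neq0$. Hence the method converges whenever

$$0<\omega<\frac{2}{1+\|F\|+(2\vartheta/\pi)\|S\|+\|U-U^T\|\tan\vartheta}. \tag{5.1}$$

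This range does not depend on $q$, on the box, or on any error bound constant. For symmetric $M$ we have $F=0$ and $\vartheta=0$, and (5.1) is the full classical range $0<\omega<2$.

Positive semi-definiteness alone is not enough for this method. Take $X=\Re^3$, $q=0$ and

$$M=\begin{bmatrix}1&2&0\\0&1&2\\2&0&1\end{bmatrix},\qquad\langle x,Mx\rangle=(x_1+x_2+x_3)^2.$$

If $t^3+2\omega t=1-\omega$, then one SOR sweep multiplies the vector $(1,t,t^2)^T$ by $t^3$. This cubic has one real root $t_0$, and its two nonreal roots have squared modulus $p=t_0^2+2\omega$. Since $t_0p=1-\omega$, the inequality $p\le1$ would give $p\ge(1-\omega)^2+2\omega>1$. So $p>1$, and for *every* $\omega>0$ the iterates are unbounded from some starting point.

**Example 2 (damped splittings).** Let $M$ be positive semi-definite-plus, and let $(B,C)$ be any splitting, such as a block Gauss–Seidel splitting. Take $\vartheta$ and $\alpha$ as in Example 1. Passing to $(B+\lambda I,C-\lambda I)$ replaces $N$ by $N+2\lambda I$. The numerical range of this matrix lies in the disc with center $2\lambda$ and radius $\|N\|$. By Theorem 2 (a), the damped method converges whenever $2\lambda\cos\vartheta>\|\alpha S-2C\|$.

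**Example 3 (symmetric $C$).** Let $M$ be any positive semi-definite matrix, and let $(B,C)$ be a regular splitting with $C$ symmetric. Then

$$\operatorname{Re}\xi^HG(z)\xi=\frac{1+\operatorname{Re}z}2\,\xi^HS\xi+\frac{1-\operatorname{Re}z}2\operatorname{Re}\xi^H(B-C)\xi.$$

So the splitting is 0-regular and the method converges. For solvable problems, this recovers convergence results of the kind given in [Tse90], [Tse95].

**Example 4 (projection method).** Consider $x^r=[x^{r-1}-s(Mx^{r-1}+q)]^+$, where $[\cdot]^+$ is the projection onto $X$. This is (1.1) with $B=s^{-1}I$. Suppose that, for some $\bar s>0$, the *numerical radius* of $I-\bar sM$ is at most one:

$$|\xi^H(I-\bar sM)\xi|\le\|\xi\|^2\qquad\forall\,\xi\in\mathbb C^n.$$

Since

$$G(z)=\bar s^{-1}\big(I-z(I-\bar sM)\big)+(s^{-1}-\bar s^{-1})(1-z)I,$$

the splitting is 0-regular, and the method converges, for all $0<s<\bar s$.

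The usual co-coercivity condition [Tse90], [MaW95] bounds the *norm* of $I-\bar sM$ by one, which is strictly stronger. For instance, $M=\begin{bmatrix}1&2\\0&1\end{bmatrix}$ satisfies the numerical radius condition with $\bar s=1$. Yet $\|I-sM\|>1$ for every $s>0$, as the vector $(1,-1)^T$ shows.
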